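\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lsc}{lower semicontinuous}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Almost monotone subdifferentials]{Almost monotone subdifferentials are close to convex subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a proper \lsc\ function on a Banach space whose subdifferential is monotone up to an additive constant $\eps$. We show that, for every $\eta>0$, the graph of $\del f$ lies within Hausdorff distance $\sqrt\eps+\eta$ of the subdifferential of a convex function $g$. If the space is reflexive, or $f$ is real-valued, or $f$ has a continuous affine minorant, then $\del f$ can even be placed in the $\eps$-enlargement of $\del g$, and this constant is optimal. By contrast, the largest possible gap between $f$ and its convex envelope in dimension $n$ is $(\eps/2)\log n+O(\eps)$.
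\end{abstract}

\maketitle

A \lsc\ function whose subdifferential is monotone is convex. This was proved by Poliquin \cite{Pol} in finite dimensions and by Correa, Jofr\'e and Thibault \cite{CJT} in Banach spaces; see \cite{IZ} for a recent proof. Several relaxations of monotonicity have since been related to relaxations of the convexity inequality \cite{JLT,DJL,ABP}. Such inequalities do not by themselves provide a convex function nearby: the constant in the Hyers--Ulam theorem \cite{HU} grows with the dimension, and the theorem fails in every infinite-dimensional space \cite{CP,DHR}.

For an operator $T$, let $T^\eps$ be the set of pairs that are monotonically related to $T$ up to $\eps$. Lassonde \cite{LasBR} showed that $(\del f)^\eps$ stays close to $\del f$ for prox-bounded, possibly non-convex, functions $f$. This extended a theorem of Simons \cite{Sim} on convex functions (see also \cite{SW}). Since monotonicity is the inclusion $\del f\subset(\del f)^0$, it is natural to ask what the inclusion $\del f\subset(\del f)^\eps$ says about $f$. Does it force $\del f$ to be close to a convex subdifferential? Operators with $T\subset T^\eps$ were considered by Vesel\'y \cite{Ves}, in connection with local boundedness, but we have not found this question in the literature.

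The answer is yes, with a constant independent of the space. In the first section we translate the hypothesis into inequalities along lines. One of them survives convexification, and in the second section we combine this fact with the results of \cite{LasBR} to prove the main theorem. The third section shows that its enlargement constant is optimal and that $(\del g)^\eps$ cannot be replaced by an approximate subdifferential of $g$, even in the plane. The last section determines, to within $\eps\log 2$, how far the function itself can be from its convex envelope in each dimension. Thus the monotonicity criterion is stable in every Banach space for graphs, but only in finite dimensions for values.

\section{Almost monotonicity along lines}

Throughout, $X$ is a real Banach space with dual $X^*$, and $B_X$, $B_{X^*}$ are the closed unit balls. Functions take values in $\Rex$ and are proper. We do not distinguish an operator from its graph. For $T\subset X\times X^*$ and $\eps\ge0$, put
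$$
T^\eps:=\{(x,x^*):\la y^*-x^*,y-x\ra\ge-\eps,\ \forall (y,y^*)\in T\}.
$$
We call $T$ \textit{$\eps$-monotone} if $T\subset T^\eps$. Note that $S\subset T^\eps$ if and only if $T\subset S^\eps$.

For $f$ \lsc\ and $x\in\dom f$, the lower Dini and Clarke--Rockafellar derivatives are
\begin{align*}
f'(x;d)&:=\liminf_{t\searrow0}\frac{f(x+td)-f(x)}{t},\\
f^\uparrow(x;d)&:=\sup_{r>0}\ \limsup_{\substack{t\searrow0\\ (x',f(x'))\to(x,f(x))}}\ \inf_{\|d'-d\|\le r}\frac{f(x'+td')-f(x')}{t}.
\end{align*}
A \textit{subdifferential} assigns to each \lsc\ $f$ a graph $\del f\subset\dom f\times X^*$. We require it to be the usual one for convex $f$, to satisfy $\del(f-x^*)(x)=\del f(x)-x^*$, and to be contained in Clarke's, which means that $x^*\le f^\uparrow(x;\cdot)$ whenever $(x,x^*)\in\del f$. We also require the following rule.

\smallbreak
\textit{Separation Principle.} If $\varphi$ is convex and Lipschitz near $x\in\dom f$, and $x$ is a local minimizer of $f+\varphi$, then $0\in\del f(x)+\del\varphi(x)$.
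\smallbreak

The Clarke subdifferential qualifies in every Banach space, and the limiting Fr\'echet subdifferential in Asplund spaces. We use two results of Jules and Lassonde \cite[Theorem 2.1 and Lemma 3.1]{JL}, in the following forms.

\smallbreak
\textit{Subgradient Estimate.} If $f$ is \lsc, $z\in\dom f$ and $y\in X$, there are $(z_n,z_n^*)\in\del f$ with $z_n\to z$ and $f'(z;y-z)\le\liminf_n\la z_n^*,y-z_n\ra$. In particular, the domain of $\del f$ is dense in $\dom f$.

\smallbreak
\textit{Mean Value Inequality.} If $\phi:[0,b]\to\Rex$ is \lsc\ and $\phi'(t;1)\le0$ at every $t\in[0,b[$ where $\phi$ is finite, then $\phi(b)\le\phi(0)$.
\smallbreak

For $t\in[0,1[$ let $\ell(t):=-\log(1-t)$, so that $t\le\ell(t)\le t/(1-t)$.

\begin{proposition}\label{ray}
Let $f$ be \lsc. A pair $(x,x^*)$ belongs to $(\del f)^\eps$ if and only if
\begin{equation}\label{R}
f(y+t(x-y))\le f(y)+t\la x^*,x-y\ra+\eps\ell(t),\quad\forall y\in X,\ \forall t\in[0,1[.
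\end{equation}
\end{proposition}

\begin{proof}
Let $(x,x^*)\in(\del f)^\eps$. By the Subgradient Estimate, every $z\in\dom f$ satisfies $f'(z;x-z)\le\la x^*,x-z\ra+\eps$. When $z=y+t(x-y)$, this reads
$$
f'(z;x-y)\le\la x^*,x-y\ra+\eps/(1-t).
$$
The Mean Value Inequality applied to $t\mapsto f(y+t(x-y))-t\la x^*,x-y\ra-\eps\ell(t)$ gives \eqref{R}.

Conversely, assume \eqref{R} and let $(y,y^*)\in\del f$. Using the direction $x-y'$ at points $y'$ near $y$, we get
$\la y^*,x-y\ra\le f^\uparrow(y;x-y)\le\la x^*,x-y\ra+\eps$.
\end{proof}

The case $\eps=0$ is \cite[Theorem 3.1]{LasPol}. For smooth convex functions, the logarithmic term is familiar from the theory of self-concordant barriers \cite{NN}.

\begin{proposition}\label{chord}
Let $f$ be \lsc. Then $\del f$ is $\eps$-monotone if and only if, for all $x,y\in\dom f$ and $s,t>0$ with $s+t<1$,
\begin{equation}\label{C}
\frac{f(x+s(y-x))-f(x)}{s}+\frac{f(y+t(x-y))-f(y)}{t}\le\frac{\eps}{1-s-t}.
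\end{equation}
\end{proposition}

\begin{proof}
Suppose $\del f$ is $\eps$-monotone. Put $w:=y+t(x-y)$ and let $\beta$ be any real number with $t\beta\le f(w)-f(y)$. Consider a point $z=x+\sigma(y-x)$ of $\dom f$, with $0\le\sigma<s$. Then $w=y+\tau(z-y)$, where $\tau:=t/(1-\sigma)<1$. The pairs $(z_n,z_n^*)$ of the Subgradient Estimate lie in $(\del f)^\eps$, so \eqref{R} gives
$$
\tau\la z_n^*,y-z_n\ra\le f(y)-f(y+\tau(z_n-y))+\frac{\eps\tau}{1-\tau}.
$$
By lower semicontinuity at $w$,
$$
tf'(z;y-x)=\tau f'(z;y-z)\le-t\beta+\frac{\eps t}{1-s-t}.
$$
The Mean Value Inequality now bounds the first quotient in \eqref{C} by $-\beta+\eps/(1-s-t)$. As $\beta$ was arbitrary, \eqref{C} follows.

Conversely, assume \eqref{C}. Let $(x,x^*),(y,y^*)\in\del f$ and $\gamma>0$. By the definition of $f^\uparrow$, there are $r>0$, points $x_n\to x$ and $y_n\to y$ in $\dom f$, and $s_n,t_n\searrow0$ such that
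$$
\frac{f(x_n+s_nd)-f(x_n)}{s_n}\ge\la x^*,y-x\ra-\gamma,\quad
\frac{f(y_n-t_nd)-f(y_n)}{t_n}\ge\la y^*,x-y\ra-\gamma
$$
for all $d\in y-x+rB_X$. For large $n$ we may take $d=y_n-x_n$. Adding and using \eqref{C}, we obtain in the limit $\la x^*-y^*,y-x\ra\le\eps+2\gamma$.
\end{proof}

So $\eps$-monotonicity does not depend on the choice of subdifferential, and it forces $\dom f$ to be convex. For $\eps=0$, letting $t\nearrow1-s$ recovers the convexity of $f$. The next two constructions will supply our examples. Lower semicontinuity plays no part in them.

\smallbreak
\textit{Logarithms.} Let $C$ be convex and let $u:C\to{]0,+\infty[}$ satisfy $u(x+s(y-x))\ge(1-s)u(x)$ for $x,y\in C$ and $s\in[0,1]$. The function equal to $-(\eps/2)\log u$ on $C$ and to $+\infty$ elsewhere satisfies \eqref{C}, since the two quotients are at most $\eps/(2-2s)$ and $\eps/(2-2t)$.

\smallbreak
\textit{Envelopes.} If $h$ is bounded below and satisfies \eqref{C}, then so does the $L$-Lipschitz function $f(x):=\inf_{x'}\{h(x')+L\|x-x'\|\}$. Indeed, take $x',y'\in\dom h$ and set $a:=L\|x-x'\|$, $b:=L\|y-y'\|$. Then
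$$
\frac{f(x+s(y-x))-h(x')-a}{s}\le\frac{h(x'+s(y'-x'))-h(x')}{s}+b-a.
$$
Add the symmetric inequality, in which $a-b$ appears, and take the supremum over $x'$ and $y'$.

\section{Stability of the graph}

For a function $h$ with a continuous affine minorant, $h^{**}$ denotes its greatest \lsc\ convex minorant on $X$. The key observation is that \eqref{R} passes to this function.

\begin{proposition}\label{conv}
Let $h$ have a continuous affine minorant. If $h$ satisfies \eqref{R} for a pair $(x,x^*)$, then so does $h^{**}$. In particular, $(\del h)^\eps\subset(\del h^{**})^\eps$ when $h$ is \lsc.
\end{proposition}

\begin{proof}
For fixed $t$, the function $y\mapsto h^{**}(y+t(x-y))-t\la x^*,x-y\ra-\eps\ell(t)$ is convex, \lsc\ and below $h$. Hence it is below $h^{**}$.
\end{proof}

For functions of superlinear growth on $\R^n$, the inclusion can also be read from the description of $\del h^{**}$ in \cite{BH}. A related transfer of differential inequalities to the convex envelope is used in \cite{ALL}.

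In infinite dimensions, however, the convex envelope may be unavailable. Let $f(x):=-(\eps/2)\log(1+\|x\|)$ on the positive cone of $\ell_2$ and $f:=+\infty$ elsewhere, with $\eps>0$. By the logarithm construction, $\del f$ is $\eps$-monotone. But the unit vectors $e_n$ tend weakly to $0$ and $f(Re_n)=-(\eps/2)\log(1+R)$ for all $R>0$, so $f$ has no continuous affine minorant. This logarithmic decrease is the worst that can occur.

\begin{proposition}\label{growth}
Let $f$ be \lsc\ with $\eps$-monotone subdifferential, and let $(x,x^*)\in\del f$. Then $f-x^*+\eta\|\cdot\|$ is bounded below for every $\eta>0$.
\end{proposition}

\begin{proof}
Choose $r>0$ and $m\in\R$ with $f-x^*\ge m$ on $x+rB_X$. For $y$ outside this ball, \eqref{R} with $1-t=r/\|y-x\|$ gives $(f-x^*)(y)\ge m-\eps\log(\|y-x\|/r)$.
\end{proof}

Let $j:=\frac12\|\cdot\|^2$. The remaining tool comes from \cite{LasBR}.

\smallbreak
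\textit{Br{\o}ndsted--Rockafellar Property.} Let $f$ be \lsc, with $f+\lambda j$ bounded below for all $\lambda>0$. Let $\varphi$ be convex and Lipschitz, and put $T(x):=\del f(x)+\del\varphi(x)$. Then
\begin{equation}\label{BR}
T^\eps\subset\cl\bigl(T+\sqrt{\eps/\lambda}\,B_X\times\sqrt{\lambda\eps}\,B_{X^*}\bigr),\quad\forall\lambda>0,\ \forall\eps\ge0.
\end{equation}

For $\varphi=0$ this is \cite[Theorem 2.4]{LasBR}. In general, \cite[Proposition 2.1]{LasBR} says that, for convex locally Lipschitz $\psi$, the closure of the range of $\del f+\del\psi$ contains every $x^*$ for which $f+\psi-x^*$ is bounded below. Taking $\psi=\varphi+\lambda j(\cdot-x)$ shows that $T(x+\cdot)+\lambda\del j$ has dense range for every $x$. By \cite[Proposition 2.3]{LasBR}, this implies \eqref{BR}.

\smallbreak
We now come to the main result.

\begin{theorem}\label{main}
Let $X$ be a Banach space and let $f:X\to\Rex$ be proper and \lsc, with $\eps$-monotone subdifferential.

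\textup{(a)} For every $\eta>0$ there is a proper \lsc\ convex function $g$ such that, for all $\lambda>0$,
\begin{equation}\label{H}
\del f\subset\cl(\del g+W_\lambda)\quad\text{and}\quad\del g\subset\cl(\del f+W_\lambda),
\end{equation}
where $W_\lambda:=\sqrt{\eps/\lambda}\,B_X\times(\sqrt{\lambda\eps}+\eta)B_{X^*}$.

\textup{(b)} Assume that $X$ is reflexive, or that $\dom f$ has an interior point, or that $f$ has a continuous affine minorant. Then there is a proper \lsc\ convex function $g$ such that
\begin{equation}\label{E}
\del f\subset(\del g)^\eps,
\end{equation}
and \eqref{H} holds with $\eta=0$. In the third case one can take $g=f^{**}$.
\end{theorem}

\begin{proof}
(a) Let $\varphi:=\eta\|\cdot\|$ and $T(x):=\del f(x)+\del\varphi(x)$. By Proposition \ref{growth}, $f+\varphi$ has a continuous affine minorant, and \eqref{BR} applies to $T$. Put $g:=(f+\varphi)^{**}$.

Let $x^*\in\del f(x)$ and $u^*\in\del\varphi(x)$. Then $f$ satisfies \eqref{R} for $(x,x^*)$, while $\varphi$ satisfies it for $(x,u^*)$ with $0$ in place of $\eps$. Hence $f+\varphi$, and therefore $g$, satisfies \eqref{R} for $(x,x^*+u^*)$. So $T\subset(\del g)^\eps$, or equivalently $\del g\subset T^\eps$. Apply \eqref{BR} to $\del g$ and to $T$. Since $\emptyset\ne\del\varphi(x)\subset\eta B_{X^*}$ for all $x$, we obtain \eqref{H}.

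\smallbreak
(b) It suffices to prove \eqref{E}, since \eqref{BR} applies to both $\del f$ and $\del g$. In the third case, \eqref{E} is Proposition \ref{conv}.

In the other two cases, let $g_k:=(f+\|\cdot\|/k)^{**}$ for $k\ge1$. Since $\|y+t(x-y)\|\le\|y\|+\|x\|\ell(t)$, Propositions \ref{ray} and \ref{conv} give
\begin{equation}\label{gk}
(x,x^*)\in(\del g_k)^{\eps+\|x\|/k},\quad\forall(x,x^*)\in\del f.
\end{equation}
We claim that, along a subsequence, there are bounded pairs $(y_k,y_k^*)\in\del g_k$ with $y_k$ converging weakly to some $\bar y\in X$.

If $X$ is reflexive, apply \eqref{gk} and \eqref{BR} to one fixed point of $\del f$ to get bounded pairs, and use weak compactness.

Suppose $\dom f$ has an interior point. By Baire's theorem and lower semicontinuity, $f$ is bounded on some ball $\bar y+2rB_X$. For $(x,x^*)\in\del f$ with $\|x-\bar y\|\le r$, and for $\|y-x\|\le r$, inequality \eqref{R} gives
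$$
\tfrac12\la x^*,y-x\ra\le f(y)-f\bigl(\tfrac{x+y}2\bigr)+\eps\log2 .
$$
So all these $x^*$ have norm at most some $M_0$. Each $g_k$ is bounded above near $\bar y$, hence has a subgradient $y_k^*$ at $y_k:=\bar y$. By \eqref{gk}, $\la y_k^*,x-\bar y\ra\le M_0r+\eps+\|x\|$ for $x$ in a dense subset of $\bar y+rB_X$. Thus $(y_k^*)$ is bounded, and the claim is proved.

Put $v_k:=y_k-\bar y$ and, along the subsequence,
$$
h_k(y):=\inf_{0\le\theta\le1}g_k(y+\theta v_k)-g_k(y_k),\qquad h:=\limsup_kh_k .
$$
Each $h_k$ is convex and $h_k(\bar y)\le0$. Since the pairs $(y_k,y_k^*)\in\del g_k$ are bounded, $h_k\ge-M(1+\|\cdot\|)$ for some $M$ independent of $k$. The function $h$ inherits these three properties. It is therefore proper and, by the Hahn--Banach theorem, has a continuous affine minorant.

Let $(x,x^*)\in\del f$. Write \eqref{R} for $g_k$ at the point $y+\theta v_k$, with the constant given by \eqref{gk}. Its left-hand side is $g_k(y+t(x-y)+(1-t)\theta v_k)$. Taking the infimum over $\theta$, we get
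$$
h_k(y+t(x-y))\le h_k(y)+t\la x^*,x-y\ra+|\la x^*,v_k\ra|+(\eps+\|x\|/k)\ell(t).
$$
As $v_k\to0$ weakly, $h$ satisfies \eqref{R} for $(x,x^*)$. By Propositions \ref{conv} and \ref{ray}, \eqref{E} holds with $g:=h^{**}$.
\end{proof}

With $\lambda=1$ and the maximum norm on $X\times X^*$, \eqref{H} says that the Hausdorff distance between the two graphs is at most $\sqrt\eps+\eta$.

\section{Optimality}

Inclusion \eqref{E} says that $\del f$ remains $\eps$-monotone when a suitable convex subdifferential is adjoined to it. The following converse, for finite sets, lets us prescribe subgradients.

\begin{proposition}\label{interp}
Let $C\subset X$ be bounded and convex, let $g_0:X\to\R$ be convex and Lipschitz, and let $T=\{(x_i,x_i^*):1\le i\le n\}$, where the $x_i$ are distinct points of $C$. Assume that $S:=T\cup(\del g_0\cap(C\times X^*))$ is $a$-monotone. Then, for every $\eps>a$, there is a Lipschitz function $f:X\to\R$ such that $\del f$ is $\eps$-monotone and contains $T$.
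\end{proposition}

\begin{proof}
Since $S$ is bounded, we can choose $r>0$, smaller than all distances between the $x_i$, so that $S_r:=S+rB_X\times rB_{X^*}$ is $\eps$-monotone. For $1\le i\le n$ let
$$
g_i(z):=\max\{g_0(z),\,g_0(x_i)+\la x_i^*,z-x_i\ra\}+r\|z-x_i\|-r^2,
$$
and put $h:=\min_{0\le i\le n}g_i$. If $h(z)=g_i(z)$ with $i\ge1$, then $\|z-x_i\|\le r$, and $g_i$ has a subgradient at $z$ within $r$ of $x_i^*$ or of an element of $\del g_0(z)$. So for each $z\in C$ there are $i\ge0$ and $z^*\in\del g_i(z)$ with $h(z)=g_i(z)$ and $(z,z^*)\in S_r$.

Let $x,y\in C$ and $\phi(\sigma):=h(x+\sigma(y-x))$. For almost every $\sigma\in[0,1]$, the functions $h,g_0,\dots,g_n$ are all differentiable along the segment at $z=x+\sigma(y-x)$. There $\phi'(\sigma)=\la z^*,y-x\ra$, because $g_i-h$ attains its minimum at $z$. Hence $\phi'(\sigma)-\phi'(\tau)\le\eps/(\tau-\sigma)$ for almost all $\sigma<\tau$. Averaging over $\sigma\in[0,s]$ and $\tau\in[1-t,1]$ shows that the restriction of $h$ to $C$ satisfies \eqref{C}.

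Let $L$ be a Lipschitz constant of $h$ and $f(x):=\inf_{z\in C}\{h(z)+L\|x-z\|\}$. By the envelope construction, $\del f$ is $\eps$-monotone. Moreover $f\ge h$, with equality on $C$. For $i\ge1$ we have $h=g_i$ near $x_i$, and $x_i$ minimizes $g_i-x_i^*$. So $x_i$ is a local minimizer of $f-x_i^*$, whence $x_i^*\in\del f(x_i)$.
\end{proof}

For convex $g$, recall that $x^*\in\del_\delta g(x)$ means $g(y)\ge g(x)+\la x^*,y-x\ra-\delta$ for all $y$.

\begin{theorem}\label{opt}
Let $\eps>0$ and $\delta\ge0$.

\textup{(a)} If $\delta<\eps$, there is a Lipschitz function $f$ on some $\R^n$, with $\eps$-monotone subdifferential, such that no proper \lsc\ convex $g$ satisfies $\del f\subset(\del g)^\delta$.

\textup{(b)} However large $\delta$ is, there is a Lipschitz function $f$ on $\R^2$, with $\eps$-monotone subdifferential, such that no proper convex $g$ satisfies $\del f\subset\del_\delta g$.
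\end{theorem}

\begin{proof}
(a) Fix $a\in{]\delta,\eps[}$. Choose $t\in{]0,1[}$ small, and then an integer $m$ large, so that
\begin{equation}\label{choice}
\delta\ell(t)<at\bigl(1-(1-t)^m\bigr).
\end{equation}
Let $n:=2m+1$, index the canonical basis $(e_k)$ of $\R^n$ modulo $n$, and put
$$
x_k:=e_k,\qquad x_k^*:=a(e_{k-1}+\dots+e_{k-m}).
$$
For distinct indices $i,k$, one of the numbers $\la x_i^*,e_k\ra$, $\la x_k^*,e_i\ra$ equals $a$ and the other is $0$. Also $\la x_k^*,e_k\ra=0$. So $\la x_i^*-x_k^*,x_i-x_k\ra=-a$. For $y$ in the simplex $C$ spanned by the $e_k$, we have $\la0-x_k^*,y-x_k\ra\ge-a$. Proposition \ref{interp} with $g_0=0$ thus gives $f$ with all $(x_k,x_k^*)$ in $\del f$.

Suppose $\del f\subset(\del g)^\delta$. Take $y_0\in\dom g$ and let $y_k:=y_{k-1}+t(e_k-y_{k-1})$ for all $k\ge1$. By Proposition \ref{ray},
$$
g(y_k)\le g(y_{k-1})-t\la x_k^*,y_{k-1}\ra+\delta\ell(t).
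$$
From $y_{k-1}=(1-t)^{k-1}y_0+t\sum_{i=1}^{k-1}(1-t)^{i-1}e_{k-i}$ we get
$$
\liminf_k\la x_k^*,y_{k-1}\ra\ge a\bigl(1-(1-t)^m\bigr).
$$
By \eqref{choice}, $g(y_k)\to-\infty$. This is impossible, since $(y_k)$ is bounded.

\smallbreak
(b) Let $a:=\eps/2$ and $N>3\delta/a$. Define $\psi(v):=\log(1+v)$ for $v\ge0$ and $\psi(v):=v$ for $v\le0$. Put
$$
g_0(u,v):=a\max\{u,N-\psi(v)\},\qquad C:=[0,N]\times[0,e^N-1],
$$
and consider the three pairs
\begin{align*}
x_1&=(0,0),&x_2&=(0,e^N-1),&x_3&=(N,0),\\
x_1^*&=(0,0),&x_2^*&=(a,0),&x_3^*&=(0,-a).
\end{align*}
The last two belong to $\del g_0$. Every subgradient $y^*$ of $g_0$ at $y=(u,v)\in C$ is a convex combination of $(a,0)$ and $(0,-a/(1+v))$, so $\la y^*-x_1^*,y-x_1\ra\ge-a$. Proposition \ref{interp} gives $f$ with all three pairs in $\del f$. If they were in $\del_\delta g$, adding three of the defining inequalities would yield
$$
aN=\la x_1^*,x_2-x_1\ra+\la x_2^*,x_3-x_2\ra+\la x_3^*,x_1-x_3\ra\le3\delta,
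$$
contrary to the choice of $N$.
\end{proof}

By (b), an almost monotone subdifferential can fail to be cyclically monotone by an arbitrarily large amount, already on three points. This explains why Theorem \ref{main} rests on \eqref{BR} rather than on the classical theorem of Br{\o}ndsted and Rockafellar \cite{BR}, which concerns $\del_\delta g$.

The distance $\sqrt\eps$ is optimal up to a factor of at most $2$. On $\R$, the function $f(x):=\frac12(|x|-\sqrt\eps)^2$ has an $\eps$-monotone subdifferential, because $d^2-2\sqrt\eps\,d\ge-\eps$ for all $d$. Its graph contains the two points $\pm\frac12(\sqrt\eps,-\sqrt\eps)$, and no monotone set comes closer than $\sqrt\eps/2$ to both.

\section{Stability of the values}

We first extend \eqref{C} from two points to several.

\begin{proposition}\label{shrink}
Let $f$ be \lsc\ with $\eps$-monotone subdifferential. Let $c=\sum_{i=0}^mp_ix_i$ be a convex combination of points of $\dom f$, with positive weights. Then, for $0<\theta\le1$,
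$$
\sum_ip_if(c+\theta(x_i-c))\le\sum_ip_if(x_i)+\frac\eps2\log\frac1\theta .
$$
\end{proposition}

\begin{proof}
Let $F(z):=\sum_ip_if(z_i)$ for $z\in X^{m+1}$. For $i<k$, let $A_{ik}$ be the scalar matrix acting on $X^{m+1}$ by
$$
(A_{ik}z)_i=p_k(z_k-z_i),\qquad(A_{ik}z)_k=p_i(z_i-z_k),
$$
the other components being zero. For $0<\tau<1$, inequality \eqref{C} with $s=\tau p_k$ and $t=\tau p_i$ gives
$$
F((I+\tau A_{ik})z)\le F(z)+p_ip_k\frac{\eps\tau}{1-\tau}.
$$
Let $P_\tau$ be the product of the matrices $I+\tau A_{ik}$ in a fixed order. Since $\sum_{i<k}p_ip_k\le1/2$, we have $F(P_\tau z)\le F(z)+\eps\tau/(2-2\tau)$.

Now $P_\tau=I+\tau A+O(\tau^2)$, where $(Az)_i=\sum_kp_kz_k-z_i$. Hence $(P_{b/N})^N\to e^{bA}$ as $N\to\infty$, for each $b>0$. By lower semicontinuity, $F(e^{bA}x)\le F(x)+\eps b/2$ for $x=(x_0,\dots,x_m)$. It remains to note that $(e^{bA}x)_i=c+e^{-b}(x_i-c)$.
\end{proof}

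\begin{theorem}\label{values}
Let $\eps>0$ and let $f$ be proper and \lsc\ on a Banach space $X$, with $\eps$-monotone subdifferential.

\textup{(a)} If $\dim X=n\ge1$, then $f\le f^{**}+\frac\eps2\log(4n)$. For each $n$, some such $f$ exceeds $f^{**}$ by $\frac\eps2\log(n+1)$ at a point.

\textup{(b)} If $f$ is $L$-Lipschitz on its domain, which has diameter at most $D$, and $2LD\ge\eps$, then $f\le f^{**}+\frac\eps2\bigl(1+\log\frac{2LD}\eps\bigr)$.

\textup{(c)} On every infinite-dimensional $X$, some such $f$ is $1$-Lipschitz on $X$ and satisfies $\sup|f-g|=+\infty$ for every convex $g$.
\end{theorem}

\begin{proof}
To prove an upper bound $f\le f^{**}+K$, it suffices to show that
\begin{equation}\label{J}
f(c)\le\sum_ip_if(x_i)+K
\end{equation}
for all convex combinations as in Proposition \ref{shrink}. Indeed, the \lsc\ function $f-K$ is then below the convex hull $\co f$, hence below its \lsc\ hull, which is thus proper and equal to $f^{**}$. We write $z_i:=c+\theta(x_i-c)$.

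\smallbreak
(a) Let $\Delta$ be the convex hull of the $x_i$, and let $h$ equal $f$ on $\Delta$ and $+\infty$ elsewhere. Then $h$ is \lsc\ and satisfies \eqref{C}. By Carath\'eodory's theorem and compactness, $\co h(c)$ is attained by a convex combination of at most $n+1$ points of $\Delta$. It is enough to prove \eqref{J} for that combination. We denote it again by $\sum_{i=0}^mp_ix_i$, with positive weights, and we may assume $1\le m\le n$.

The point $c$ lies in the relative interior of $\Delta$, so $\co h$ has a supporting affine function at $c$. After subtracting it, we have $h\ge0$ and $h(x_i)=0$ for all $i$. Thus $(x_i,0)\in\del h\subset(\del h)^\eps$. The set of $w$ with $(w,0)\in(\del h)^\eps$ is convex, so it contains $w_i:=(c-p_ix_i)/(1-p_i)$. We have $c=z_i+t_i(w_i-z_i)$, where $1/(1-t_i)=1+\theta(1-p_i)/p_i$. By \eqref{R},
$$
h(c)\le h(z_i)+\eps\log\bigl(1+\theta(1-p_i)/p_i\bigr).
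$$
Average with the weights $p_i$. Proposition \ref{shrink} and the concavity of the logarithm give
$$
h(c)\le\frac\eps2\log\frac1\theta+\eps\log(1+\theta n).
$$
The choice $\theta=1/n$ yields the bound.

For the example, take $f:=-(\eps/2)\log\max_iq_i$ on an $n$-simplex with barycentric coordinates $q_i$, and $f:=+\infty$ elsewhere. By the logarithm construction, $\del f$ is $\eps$-monotone. Since $f$ is nonnegative and vanishes at the vertices, $f^{**}=0$ on the simplex. At the barycenter, $f=(\eps/2)\log(n+1)$.

\smallbreak
(b) We have $f(c)\le\sum_ip_if(z_i)+\theta LD$. Apply Proposition \ref{shrink} with $\theta=\eps/(2LD)$.

\smallbreak
(c) Take a biorthogonal sequence $(v_i,v_i^*)_{i\ge1}$ in $X\times X^*$, scaled so that $\|v_i^*\|=2^{-i}$. On the convex hull $C$ of the $v_i$, let $h(y):=-(\eps/2)\log\max_i\la v_i^*,y\ra$. Put $f(x):=\inf_{y\in C}\{h(y)+\|x-y\|\}$. The two constructions of Section 1 show that $\del f$ is $\eps$-monotone, and $f(v_i)=0$ for all $i$.

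Let $c_N$ be the average of $v_{N+1},\dots,v_{2N}$. If $y\in C$ and $\|y-c_N\|\le2^N/N$, then
$$
\sum_{N<i\le2N}|\la v_i^*,y\ra-1/N|\le1/N .
$$
So these coordinates of $y$ are at most $2/N$, and the others sum to at most $1/N$. Consequently $f(c_N)\ge\min\{2^N/N,(\eps/2)\log(N/2)\}\to+\infty$. But a convex $g$ with $|f-g|\le K$ would force $f(c_N)\le2K$.
\end{proof}

The bound in (b) is also sharp to within $\eps\log2$: on the standard simplex of Euclidean $\R^{n+1}$, the example in (a) has $L=\eps(n+1)/2$ and $D=\sqrt2$.

For functions satisfying only the Hyers--Ulam inequality, that is, convexity up to an additive constant, the optimal constant also has logarithmic growth in $n$ \cite{Cho,DHR}. Our examples are modelled on the entropy examples of \cite{DHR}, with the min-entropy in place of Shannon's entropy, whose gradient is not $\eps$-monotone for any $\eps$. For that larger class, a bound of the type (b) holds only in $B$-convex spaces (see \cite{CP} and \cite[Theorem B]{DHR}), whereas (b) needs no assumption on $X$.

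\medbreak
\noindent\textit{Final remark.}
We do not know whether \eqref{E} can be achieved when all three assumptions of Theorem \ref{main}(b) fail; in that case we have only (a). In a Hilbert space, (b) always applies and has a concrete meaning. There is a single convex function $g$ such that, for all $z\in X$ and $\lambda>0$, every solution $x$ of $0\in\del f(x)+\lambda(x-z)$ lies within $\sqrt{\eps/\lambda}$ of the minimizer $y$ of $g+\lambda j(\cdot-z)$. Indeed, \eqref{E} applied to the pairs $(x,\lambda(z-x))$ and $(y,\lambda(z-y))$ reads $\lambda\|x-y\|^2\le\eps$. This holds even when $f$ is at infinite uniform distance from every convex function.

\end{document}
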